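# The communication cost of weak pattern detection in Gaussian sensor networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching upper and lower bounds are given for the number of bits that sensors must broadcast to detect a weak common signal. Each of $m$ sensors holds an arbitrarily long Gaussian time series. The series share an unknown low-rank background, and a pattern adds one latent signal of strength $\rho$ per sensor, with loadings of unknown sign. We fix the background rank and a sufficiently large incoherence bound, so the pattern touches a constant fraction of the sensors. For large $m$ and small $\rho$, the optimal cost is then $\Theta(\rho^{-4/3}+\rho^{-2}m^{-1/2})$ bits with unrestricted interaction and $\Theta(\rho^{-2})$ bits without interaction. Three rounds based on locally computed correlations attain the first bound. With no background, detecting correlations of arbitrary shape and Frobenius norm at least $\tau$, where $\tau\le1$, costs $m^{3/2}/\tau^2$ bits up to a factor $O(\log^3m)$.**

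***Index Terms*—Pattern detection, sensor networks, communication complexity, latent signal models, interactive protocols.**

## I. Introduction

We determine how much a sensor network must communicate to detect a weak, distributed pattern that no sensor can see alone.

Paffenroth, du Toit, Nong, Scharf, Jayasumana and Bandara [1] model such a pattern as a latent signal shared by some of the sensors, on top of a low-rank background. A main reason for their second-order approach is that raw time series are too costly to transmit, while correlations can be computed locally. Their guarantee concerns matrix decomposition, and it leaves open how much communication detection requires. A similar question was raised for mean-shift anomalies in [2].

The answer has a short explanation. Let one sensor broadcast $T$ quantized samples, and let the others correlate the broadcast with their own data. A pattern of strength $\rho$ raises the mean square of the normalized correlations by about $\rho^2T$. Polling $R$ sensors, at a few bits each, resolves a change of about $R^{-1/2}$. Minimizing $T+R$ subject to $\rho^2T\sqrt R\gtrsim1$ and $R\le m$ gives
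$$\rho^{-4/3}+\rho^{-2}m^{-1/2}.$$
Our main result is that no protocol does better, however many rounds and samples it uses, and even if it chooses its speakers adaptively.

The closest earlier work concerns two parties. Hadar, Liu, Polyanskiy and Shayevitz [3] showed that estimating one correlation to accuracy $\rho$ costs $\Theta(\rho^{-2})$ bits, and that one-way communication is minimax optimal. Their problem is closely related to Gap-Hamming [4]. Sahasranand and Tyagi [5] treat correlation testing between a vector and a scalar. Covariance estimation from split coordinates is studied in [6], [7], and [6] finds that interaction helps when two parties hold very different numbers of coordinates. The many-party bounds of [8]–[10] give each party independent samples. To our knowledge, no tight bound was known for detecting a common signal among many interacting sensors.

Our contributions are the sharp interactive and non-interactive costs in the presence of an unknown background, and a nearly sharp cost for patterns of arbitrary shape without one. The sharp bounds treat rank and incoherence as constants. All results assume Gaussian data and count each broadcast bit once.

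The new step in the lower bound is an *exchange argument*. We write a sensor's data as the sum of a half that carries the signal and a half that does not. The sensor sees only the sum. We show that detection is impossible unless the transcript helps to tell the halves apart, and we bound this help by the Gaussian Poincaré inequality.

Several ingredients are borrowed. Comparing protocols one party at a time in Hellinger distance follows [11], [8], and our tree lemma is a form of the Hellinger process bounds in [12]. Martingales of Gaussian centers of mass were applied to two-party protocols in [13]. Revealing a noisy copy of the data comes from stochastic localization [14]. The non-interactive bound uses a conditioned second moment, as in [15].

Section II gives the model, the main theorem and the protocol. Section III treats patterns of arbitrary shape, and Section IV lists open questions. The appendices prove the inequalities behind the lower bounds.

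## II. Methods, Assumptions, and Procedures

### A. Notation and Latent Signal Model

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Logarithms are natural, and $\gamma$ is the standard Gaussian measure on $\mathbb R^n$. The squared Hellinger distance is $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Total variation distance satisfies $\mathrm{TV}\le\sqrt{2h^2}$.

Following [1], sensor $i$ holds row $Y_i\in\mathbb R^n$ of
$$Y=AU+BV+N,\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{m\times1}.$$
The latent signals $U,V$ have independent standard normal entries. The rows of $N$ are independent white Gaussian noises of unknown variances, independent of $U,V$. The data are normalized so that each column of $Y$ has covariance
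$$M_0=AA^T+BB^T+\Sigma_0$$
with unit diagonal, where $\Sigma_0$ is diagonal.

The model is *$\mu$-incoherent* if the orthogonal projector onto the column space of $[A\ B]$ has diagonal entries at most $\mu/m$. The parameters $r,\mu,\rho$ are known, while $A,B,\Sigma_0$ are not.

**[Pattern Detection]** Among $\mu$-incoherent models, distinguish
$$H_0:\ B=0\qquad\text{from}\qquad H_1:\ \lambda_{r+1}(AA^T+BB^T)\ge\rho m.\tag{1}$$

The eigenvalue condition says that a rank-$r$ background cannot absorb the pattern. For example, take $r=0$ and loadings $\pm\sqrt{\rho/\epsilon}$ on a fraction $\epsilon$ of the sensors. Then $H_1$ holds with $\mu=1/\epsilon$.

### B. Protocols and Their Cost

A *$k$-bit protocol* broadcasts at most $k$ bits in total. The bits sent so far determine the next speaker, whose bit may also depend on its own data. Shared and private randomness are free. The decision is a function of the transcript $\Pi$ and the shared randomness.

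A protocol is *simultaneous* if no message depends on another and the message lengths are fixed in advance. The lengths may depend on the shared randomness.

Let $k_{\rm int}$ be the least $k$ for which some protocol, with some window length $n$, solves (1) with error probability at most $1/3$ on every model. Define $k_{\rm sim}$ in the same way for simultaneous protocols.

***Theorem 2.1 (Cost of detection):*** Fix an integer $r\ge0$ and $\mu\ge5(r+1)$. There are positive constants $c,C,m_0,\rho_0$, depending only on $r$ and $\mu$, such that for $m\ge m_0$ and $0<\rho\le\rho_0$,
$$c\left(\rho^{-4/3}+\frac1{\rho^2\sqrt m}\right)\le k_{\rm int}\le C\left(\rho^{-4/3}+\frac1{\rho^2\sqrt m}\right),$$
$$c\rho^{-2}\le k_{\rm sim}\le C\rho^{-2}.$$
The interactive upper bound uses three rounds and a window of length $O(k_{\rm int})$. The lower bounds hold even if $A$ is known and $B$ is supported on a known set of $\lceil4m/\mu\rceil$ sensors.

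### C. A Hard Family of Patterns

Fix $0<a\le1/2$. Let $\theta_1,\dots,\theta_m$ be uniform on $[-a,a]$, and let $V,N_i,Z_i$ have law $\gamma$, all independently. Put
$$X_i=\theta_iV+\sqrt{1-\theta_i^2}\,N_i,\qquad Y_i=(X_i+Z_i)/\sqrt2.\tag{2}$$
This is a pattern with loadings $B_i=\theta_i/\sqrt2$ and no background. Let $P_\Pi$ be the law of the transcript under (2), and let $Q_\Pi$ be its law when all $\theta_i=0$.

***Theorem 2.2 (Indistinguishability):*** There are numerical constants $C,c>0$ such that, for all $m$ and $n$:

(a) Every deterministic $k$-bit protocol satisfies
$$\mathrm{TV}(P_\Pi,Q_\Pi)\le Ca^4k\sqrt{\min(m,k)}.$$

(b) If the protocol is also simultaneous and $a^4k\le c$, then $\mathrm{TV}(P_\Pi,Q_\Pi)\le1/8$.

*Proof:* See Appendices A and B. ■

*Proof of the lower bounds in Theorem 2.1:* Let $s=\lceil4m/\mu\rceil$. For large $m$ there are $r+1$ disjoint groups of $s$ sensors. Let the columns of $A$ be one half times the indicators of the first $r$ groups. On the last group use (2) with $a^2=8\rho m/s\le2\mu\rho$, which is at most $1/4$ for small $\rho$.

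Since $\mathbb EB_i^2=a^2/6$ on that group, we have $|B|^2\ge sa^2/8=\rho m$ with probability at least $0.99$. On this event the projector has diagonal entries at most $4/s\le\mu/m$, and $H_1$ holds. A valid test therefore declares a pattern with probabilities that differ by more than $0.3$ between the two cases.

Fix all random coins and the data outside the last group. These are independent of that group and have the same law in both cases. What remains is a deterministic protocol on $s\le m$ sensors. Part (a) forces $k\sqrt{\min(m,k)}\ge c\rho^{-2}$, which gives both interactive terms. Part (b) gives the simultaneous bound. ■

### D. Detection with an Unknown Background

Constants in this subsection depend on $r$ and $\mu$.

To *transmit* a vector $v\in\mathbb R^q$, a sensor adds a fresh shared dither, uniform on $[-\frac12,\frac12]^q$. It rounds the result to integers and broadcasts them in a prefix code. After subtracting the dither, everyone has $v+e$, where $e$ is uniform on the same cube and independent of the data and all earlier messages [16]. The expected length is $O(q\log(2+\mathbb E|v|^2/q))$.

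**Algorithm 1: Probe and poll**

Set $p=\lceil400\mu^2\rceil$. The parameters $T,R_0,R,\eta$ are chosen below. Each sensor adds independent standard normal noise to its first $T$ samples, obtaining $y_i\in\mathbb R^T$.

1. A uniformly random set of $p$ *probes* transmit their $y_i$. Let $\hat Y\in\mathbb R^{T\times p}$ contain the received vectors, and put $O=\hat Y(\hat Y^T\hat Y)^{-1/2}$. Every other sensor computes $z_j=O^Ty_j$.
2. Compute $G=\texttt{Poll}(R_0,I)$. Stop if $G$ is not positive definite.
3. Compute $\hat W=\texttt{Poll}(R,G)$. Declare a pattern if $(1-\eta)\lambda_{r+1}(\hat W)>(1+\eta)\lambda_p(\hat W)$.

In $\texttt{Poll}(R,G)$, a uniformly random set of $R$ non-probes transmit $G^{-1/2}z_j$. Everyone reconstructs $\hat z_j=z_j+G^{1/2}e_j$, and the output is $R^{-1}\sum_j\hat z_j\hat z_j^T-G/12$.

Step 2 finds the directions in which the background is large, so that a reply in Step 3 takes only $O(1)$ bits.

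For the analysis, let $d=\operatorname{rank}[A\ B]$ and write $(AA^T+BB^T)_{ij}=x_i^T\Lambda x_j$. Here $\Lambda$ is diagonal, $m^{-1}\sum_ix_ix_i^T=I_d$, and $|x_i|^2\le\mu$. In distribution,
$$y_i=F\Lambda^{1/2}x_i+\sigma_ig_i,\qquad1\le\sigma_i^2\le2,$$
where $F\in\mathbb R^{T\times d}$ and the $g_i$ are independent and standard Gaussian.

Given $F$ and Step 1, the $z_j$ are independent $\mathcal N(Jx_j,\sigma_j^2I)$ vectors, where $J=O^TF\Lambda^{1/2}$. Their average second moment is
$$W=J\bar XJ^T+\bar\sigma^2I.\tag{3}$$
Here $\bar X$ and $\bar\sigma^2$ are the averages of $x_jx_j^T$ and $\sigma_j^2$ over the non-probes. For $m\ge2p\mu$ we have $\bar X\succeq I/2$.

***Lemma 2.3:*** Under $H_0$, $\lambda_{r+1}(W)=\lambda_p(W)$. Under $H_1$, if $\rho T$ exceeds a sufficiently large constant, then with probability at least $0.95$,
$$\lambda_{r+1}(W)\ge(1+c_1\rho^2T)\lambda_p(W).$$

*Proof:* As $p>r+1$, equation (3) gives $\lambda_p(W)=\bar\sigma^2\le2$. Under $H_0$ we have $d\le r$, which proves the first claim.

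Under $H_1$ we have $d=r+1$ and $\Lambda\succeq\rho I$. Write $\hat Y=F\Lambda^{1/2}X^T+E$, where the rows of $X$ are the probes' $x_i^T$ and $E$ is independent of $F$. Each of the following holds with probability at least $0.99$, by Markov's inequality:
$$X^TX\succeq\tfrac p2I,\quad F^TF\succeq\tfrac T2I,\quad\|E^TF\|_F^2\le CT,\quad\|\hat Y\|_F^2\le CT.$$
The first two use $\mathbb E\|X^TX/p-I\|_F^2\le\mu^2/p$ and $\mathbb E\|F^TF/T-I\|_F^2=d(d+1)/T$. On these events,
$$\sigma_{\min}(\hat Y^TF)\ge\tfrac12\sqrt{p\rho/2}\,T-\sqrt{CT}\ge c\sqrt\rho\,T.$$
Thus $\sigma_{\min}(J)\ge\sqrt\rho\,\sigma_{\min}(\hat Y^TF)/\|\hat Y\|\ge c'\rho\sqrt T$. Substitute this into (3). ■

***Lemma 2.4:*** Let $G$ be determined by earlier messages. The output $\hat W$ of $\texttt{Poll}(R,G)$ satisfies
$$\mathbb E\left[\|W^{-1/2}\hat WW^{-1/2}-I\|_F^2\,\mathbf 1\{0\prec G\preceq2W\}\right]\le C_1/R.$$

*Proof:* Condition on $F$ and Step 1. Since $JJ^T\preceq2W$ and $I\preceq W$, the vectors $W^{-1/2}z_j$ have bounded fourth moments. Sampling without replacement therefore gives the stated bound with $R^{-1}\sum z_jz_j^T$ in place of $\hat W$. This matrix does not involve $G$.

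Given the polled set, all the $z_j$, and $G$, the difference $\hat W-R^{-1}\sum z_jz_j^T$ is an average of $R$ independent centered terms. When $G\preceq2W$, each term, multiplied on both sides by $W^{-1/2}$, has norm $O(1+|W^{-1/2}z_j|)$. This part also contributes $O(1/R)$. ■

*Proof of the upper bounds in Theorem 2.1:* Take
$$R_0=\lceil400C_1\rceil,\quad R=\min(m-p,\lceil\rho^{-4/3}\rceil),\quad\eta=10\sqrt{C_1/R},\quad T=\lceil C_2\rho^{-2}R^{-1/2}\rceil.$$
Choose $m_0$ and $\rho_0$ so that $\eta\le1/3$. Choose $C_2$ so that Lemma 2.3 applies and $c_1\rho^2T>9\eta$.

By Lemma 2.4, with probability at least $0.98$ we have both $W/2\preceq G\preceq2W$ and $(1-\eta)W\preceq\hat W\preceq(1+\eta)W$. Since $((1+\eta)/(1-\eta))^2\le1+9\eta$, the decision is correct with probability at least $0.93$.

The expected lengths of Steps 1 and 2 are $O(T)$ and $O(\log T)$. On the event $G\succeq W/2$, Step 3 contributes $O(R)$. Stopping after a large constant times $T+R$ bits adds at most $0.01$ to the error.

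For a simultaneous protocol, let the probes and $R=\lceil900C_1\rceil$ other random sensors all transmit $y_i$, with $T=\lceil C_2\rho^{-2}\rceil$. The receiver forms $z_j+O^Te_j$ itself. The error $O^Te_j$ is centered, has covariance $I/12$, and has bounded fourth moment. Lemma 2.4 therefore holds with $G=I$, and the same test applies. Fixed slots of $O(T)$ bits overflow with probability at most $0.01$. ■

## III. Results and Discussion

### A. Patterns of Arbitrary Shape

The sparse component in [1] need not come from a single latent signal. When there is no background, we can drop all assumptions on its rank and support.

***Theorem 3.1:*** Let the columns of $Y$ be independent centered Gaussian vectors with correlation matrix $I+S_0$. Let $0<\tau\le1$, and let $m$ exceed a numerical constant. For testing $S_0=0$ against $\|S_0\|_F\ge\tau$, the optimal interactive cost lies between
$$c\,m^{3/2}/\tau^2\qquad\text{and}\qquad C\,m^{3/2}(\log m)^3/\tau^2,$$
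with numerical constants $c,C>0$. Simultaneous protocols need at least $c\,m^2/\tau^2$ bits.

*Proof:* For the lower bounds, use (2) with $a^2=10\tau/m$. With probability at least $0.99$ we have $|B|^2\ge ma^2/8$, and then
$$\|S_0\|_F^2=|B|^4-\sum_iB_i^4\ge|B|^4(1-4/m)\ge\tau^2.$$
Apply Theorem 2.2 as before.

The upper bound uses dyadic sampling, a standard device in property testing [17]. Put $\ell=\log m$. For each $J=1,2,4,\ldots\le m$, draw $\lceil3m/J\rceil$ probes independently and uniformly. Each probe broadcasts the signs $x$ of a fresh block of $T_J=\lceil240J\sqrt m\,\ell^2/\tau^2\rceil$ samples. Every other sensor computes $z_j=\langle x,Y_j\rangle/\sqrt{T_J}$ on that block.

If $J\ge\sqrt m/2$, these sensors report $\min(z_j^2,8\ell)$ to accuracy $1/m$. At the end, each sensor sends one bit saying whether it ever saw $z_j^2>8\ell$. Declare a pattern if any sensor did, or if the reports for some block sum to more than $m+\sqrt m\,\ell$. The total cost is as stated.

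There are at most $8m$ blocks. If $S_0=0$, the $z_j$ in a block are independent standard normals. The probability of a false alarm is then at most $16m^{-2}+8me^{-c\ell^2}=o(1)$.

Now let $f=\|S_0\|_F\ge\tau$, and let $\mathcal I$ index the $\lfloor\sqrt m\rfloor$ rows of largest norm. Either the block $\mathcal I\times\mathcal I$ or the rows outside $\mathcal I$ carry a third of $f^2$. Writing $S_i$ for row $i$, we get
$$\sum_i\max_jS_{ij}^2\ge\frac{f^2}{3\sqrt m}\qquad\text{or}\qquad\sum_{i\notin\mathcal I}|S_i|^2\ge\frac{f^2}3.$$
Sort the terms and use $\sum_{i\le m}1/i\le2\ell$. In the first case, for some dyadic $J$, there are $J$ rows with $\max_jS_{ij}^2\ge f^2/(12J\sqrt m\,\ell)$. In the second case, for some dyadic $J\ge\sqrt m/2$, there are $J$ rows with $|S_i|^2\ge f^2/(12J\ell)$.

With probability at least $1-e^{-3}$, such a row $i$ is drawn at scale $J$. Given its block of samples, $z$ is Gaussian with mean $\zeta=\kappa S_i$, where $\kappa=\|Y_i\|_1/\sqrt{T_J}$. Its covariance has diagonal entries $1-S_{ij}^2$ and is dominated by a principal submatrix of $I+S_0$. Also $\kappa^2\ge T_J/2$ with probability $1-o(1)$.

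In the first case some $\zeta_j^2\ge10\ell$, so $z_j^2>8\ell$ with probability $1-o(1)$. In the second case $|\zeta|^2\ge10\sqrt m\,\ell\max(1,f^2)$, and
$$\mathbb E|z|^2\ge m-1-f^2+|\zeta|^2,\qquad\operatorname{Var}|z|^2\le2(m+f^2)+4(1+f)|\zeta|^2=o(|\zeta|^4).$$
By Chebyshev's inequality, $|z|^2\ge m+|\zeta|^2/2$ with probability $1-o(1)$. One of the two alarms is then raised. ■

### B. Suggestions for Allocating Bits

Theorem 2.1 supports the principle of [1] that correlations should be computed where the data reside. To reach the optimal order, it is enough to broadcast a bounded number of reference series for the other sensors to correlate against. These few probes send long messages, while a reply in the final poll has bounded expected length.

The saving over every simultaneous protocol is of order $\min(\sqrt m,\rho^{-2/3})$. Once $m$ reaches about $\rho^{-4/3}$, additional sensors no longer reduce the order of the cost.

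## IV. Conclusions and Future Directions

For fixed rank and incoherence, we have found the order of the broadcast cost of detecting a weak Gaussian pattern, with and without interaction.

We have not determined the optimal dependence on $r$ and $\mu$. In particular, Theorem 3.1 is a worst-case statement over all shapes, and it does not give the cost for each vanishing support fraction. The costs under short observation windows and under multi-hop routing also remain open.

## Appendix A: Proof of Theorem 2.2(a)

A deterministic protocol is a binary tree. The inputs that reach a node $\pi$ form a product set $R_1^\pi\times\cdots\times R_m^\pi$, so independent inputs remain independent given $\pi$. We discard nodes whose product set has Lebesgue measure zero. The proof rests on two lemmas.

***Lemma A.1:*** Let $P,Q,P_1,\dots,P_m$ be positive probability laws on the leaves of a finite rooted tree. Suppose that at each internal node the transition probabilities of $Q$ equal those of some $P_j$. Then
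$$\mathrm{TV}(P,Q)^2\le500\sum_jh^2(P,P_j).$$

*Proof:* For a law $P'$ and a leaf $\pi$, define
$$L_{P'}(\pi)=\sum_{u\text{ above }\pi}-\log\sum_b\sqrt{P(b|u)P'(b|u)}.$$
Each term is nonnegative. Normalizing the geometric mean of the transitions at every node shows that
$$\sum_\pi\sqrt{PP'}\,e^{L_{P'}}=1.\tag{4}$$
Write $\sqrt{PP'}=(Pe^{-2L})^{1/4}(\sqrt{PP'}e^L)^{1/2}(P')^{1/4}$ with $L=L_{P'}$. Hölder's inequality and (4) give $(1-h^2(P,P'))^4\le\mathbb E_Pe^{-2L}$. Hence $\mathbb E_P\min(L,1)\le5h^2(P,P')$. By hypothesis $L_Q\le\sum_jL_{P_j}$, so
$$\delta:=\mathbb E_P\min(L_Q,1)\le5\sum_jh^2(P,P_j).$$

Let $Q'$ follow $Q$ until the first node whose term would take the running sum for $L_Q$ above $1$. From that node on, let it follow $P$. Then $L_{Q'}\le\min(L_Q,1)$. Thus $w=e^{L_{Q'}}-1$ satisfies $\mathbb E_Pw\le2\delta$ and $\mathbb E_Pw^2\le3\delta$. By (4) and Cauchy–Schwarz,
$$h^2(P,Q')=\sum_\pi\sqrt{PQ'}\,w\le\mathbb E_Pw+\sqrt{2h^2(P,Q')\,\mathbb E_Pw^2}\le5\delta+\tfrac12h^2(P,Q').$$
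Therefore $\mathrm{TV}(P,Q')\le\sqrt{20\delta}$. The laws $Q$ and $Q'$ agree on leaves with $L_Q\le1$, so
$$\mathrm{TV}(Q',Q)\le Q'(L_Q>1)\le\delta+\sqrt{20\delta}.$$
Adding the two bounds gives $\mathrm{TV}(P,Q)\le10\sqrt\delta$. ■

***Lemma A.2:*** Let $\Pi$ be the transcript of a deterministic $k$-bit protocol on independent inputs $N_1,\dots,N_m\sim\gamma$, with $m\le k$. For fixed $|\beta_l|\le1$, set
$$\xi_j=\sum_{l\ne j}\beta_lN_l,\qquad\Delta_j=\mathbb E[\xi_j\xi_j^T\mid\Pi]-\mathbb E\xi_j\xi_j^T.$$
Then $\sum_j\mathbb E|\Delta_jN_j|^2\le Cmk^2$ for a numerical constant $C$.

*Proof:* *Step 1: Entropy bounds.* Given $\Pi$, let $N_l$ have mean $u_l$, covariance $I+H_l$ and second moment $I+D_l$. Put $t_l=-\log\gamma(R_l^\Pi)$ and $t=\sum_lt_l$. There are at most $2^k$ leaves, so
$$\mathbb Et\le k,\qquad\Pr(t>x)\le2^ke^{-x}.\tag{5}$$
The conditional law of $N_l$ has relative entropy $t_l$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, so
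$$2t_l\ge|u_l|^2+\operatorname{tr}H_l-\log\det(I+H_l)\ge\operatorname{tr}D_l-\log\det(I+D_l).$$
Let $\phi(x)=x^2/(2+x)$. On $(-1,\infty)$ it is convex and satisfies $x-2\le\phi(x)\le2(x-\log(1+x))$. Thus
$$|u_l|^2\le2t_l,\qquad\operatorname{tr}\phi(H_l),\ \operatorname{tr}\phi(D_l)\le4t_l,\qquad H_l,\ D_l\preceq(2+4t_l)I.\tag{6}$$

*Step 2: A quadratic estimate.* Conditional independence gives $\Delta_j=\nu_j\nu_j^T+\bar H_j$, where
$$\nu_j=\sum_{l\ne j}\beta_lu_l,\qquad\bar H_j=\sum_{l\ne j}\beta_l^2H_l\succeq-mI.$$
It also gives $\mathbb E\langle u_l,u_{l'}\rangle=\mathbb E\langle N_l,N_{l'}\rangle=0$ for $l\ne l'$, and
$$\mathbb E\langle\Delta_j,D_j\rangle=\mathbb E\langle\xi_j\xi_j^T-\mathbb E\xi_j\xi_j^T,\ N_jN_j^T-I\rangle=0.\tag{7}$$
In particular, $\mathbb E|\nu_j|^2\le2k$.

Split $\bar H_j=\Phi_j+E_j$, where $\Phi_j=m\phi(\bar H_j/m)\succeq0$. Convexity of $\operatorname{tr}\phi$, with $\phi(0)=0$ and (6), gives $\operatorname{tr}\Phi_j\le4t$. An eigenvalue $mx$ of $\bar H_j$ gives the eigenvalue $2mx/(2+x)$ of $E_j$. Since $x\ge-1$,
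$$\|E_j\|\le2m,\qquad\|E_j\|_F^2\le4m\operatorname{tr}\Phi_j.$$

Diagonalize $D_j$, with eigenvalues $d_i$, and let $e_i$ be the diagonal entries of $E_j$ in that basis. Then
$$|e_id_i|\le\frac{e_i^2}{4m}+4m\phi(d_i).$$
For $d_i\le2$ this follows from the arithmetic–geometric mean inequality. For $d_i>2$ it follows from $|e_i|\le2m$. Summing gives $|\langle E_j,D_j\rangle|\le4t+16mt_j$.

Define the nonnegative quantities
$$\Theta_j=\langle\nu_j\nu_j^T+\Phi_j,\ I+D_j\rangle=|\nu_j|^2+\operatorname{tr}\Phi_j+\langle\Delta_j,D_j\rangle-\langle E_j,D_j\rangle,$$
and put $\Theta=\sum_j\Theta_j$. The preceding bounds, with (5) and (7), give
$$\mathbb E\Theta\le26mk.\tag{8}$$

*Step 3: The means rarely align.* Let $\Gamma=\sum_{l\ne l'}\beta_l\beta_{l'}\langle u_l,u_{l'}\rangle$. Evaluated along the tree, both $\Gamma$ and $\langle u_j,\nu_j\rangle$ are martingales starting at zero. When sensor $j$ speaks, only $u_j$ changes. The increment of $\Gamma$ is then $2\beta_j$ times that of $\langle u_j,\nu_j\rangle$. Martingale increments are orthogonal and $u_ju_j^T\preceq I+D_j$, so
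$$\mathbb E\Gamma^2\le4\sum_j\mathbb E\langle u_j,\nu_j\rangle^2\le4\mathbb E\Theta\le104mk.\tag{9}$$

*Step 4: Conclusion.* Put $K=2\max(\Gamma,0)+8t+4k$. Since $|\sum_l\beta_lu_l|^2\le\Gamma+2t$, the bounds (6) give
$$|\nu_j|^2\le K,\qquad2mI+\bar H_j\preceq KI.$$
Also $\bar H_j^2=(2mI+\bar H_j)\Phi_j$. Therefore
$$\Delta_j^2\preceq2|\nu_j|^2\nu_j\nu_j^T+2\bar H_j^2\preceq2K(\nu_j\nu_j^T+\Phi_j),$$
and $\sum_j\mathbb E|\Delta_jN_j|^2\le2\mathbb E[K\Theta]$. By (6) we also have the pointwise bound $\Theta\le2K(3m+4t)$. Split the expectation over three events.

- On $\{t\le2k,\ \Gamma\le k\}$, we have $K\le22k$. By (8), the contribution is $O(mk^2)$.
- On $\{t\le2k,\ \Gamma>k\}$, we have $K\le22\Gamma$ and $\Theta\le22kK$. By (9), the contribution is $O(mk^2)$.
- On $\{t>2k\}$, use $\Gamma\le2mt$ to get $K\Theta\le Cm^2t^3$. By (5), $\Pr(t>x)\le e^{-x/2}$ for $x\ge2k$. The contribution is $O(m^2)$.

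Since $m\le k$, the lemma follows. ■

*Proof of Theorem 2.2(a):* We may assume $m\le k$. Indeed, rename the sensors along each branch in the order in which they first speak. The inputs are exchangeable under both laws, so no leaf changes its probability, and only the first $k$ sensors speak.

*Step 1: The exchange.* Let $P$ be the joint law of $(Z,\Pi)$ under (2), where $Z=(Z_1,\dots,Z_m)$. Let $Q$ be this law when all $\theta_i=0$. Let $P_j$ be the law of $(Z^{(j)},\Pi)$ under (2), where $Z^{(j)}$ is $Z$ with $Z_j$ replaced by $X_j$.

Under all these laws the first component is standard Gaussian. Condition on its value $z$. Every remaining leaf then has positive probability. Under both $Q$ and $P_j$, the input $Y_j$ is $\mathcal N(z_j/\sqrt2,I/2)$ and independent of the other inputs. These two laws therefore have the same transitions wherever $j$ speaks. Apply Lemma A.1 for each $z$ and average, using Jensen's inequality:
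$$\mathrm{TV}(P_\Pi,Q_\Pi)^2\le500\sum_jh^2(P,P_j).\tag{10}$$

*Step 2: The Poincaré inequality.* Fix $j$ and condition on $\omega=(Z_l,\theta_l)_{l\ne j}$. Define
$$G_\pi(v)=\prod_{l\ne j}\Pr(Y_l\in R_l^\pi\mid V=v,\omega),\qquad\psi_\pi(x)=\mathbb E[G_\pi(V)\mid X_j=x,\omega].$$
Both functions are positive and smooth, with bounded derivatives. Given $X_j=x$ and $Z_j=z$, the leaf $\pi$ has probability $\mathbf 1\{(x+z)/\sqrt2\in R_j^\pi\}\psi_\pi(x)$.

Use the independent standard Gaussian coordinates $y=(x+z)/\sqrt2$ and $g=(x-z)/\sqrt2$. Exchanging $x$ and $z$ fixes $y$ and reverses $g$. Revealing both halves and $\omega$ can only increase Hellinger distance, so
$$h^2(P,P_j)\le\frac12\,\mathbb E\sum_\pi\mathbf 1\{y\in R_j^\pi\}\left(\sqrt{\psi_\pi\!\left(\tfrac{y+g}{\sqrt2}\right)}-\sqrt{\psi_\pi\!\left(\tfrac{y-g}{\sqrt2}\right)}\right)^2.$$
The Gaussian Poincaré inequality [18] states that $\operatorname{Var}_\gamma\varphi\le\mathbb E_\gamma|\nabla\varphi|^2$. It implies $\mathbb E(\varphi(g)-\varphi(-g))^2\le4\mathbb E|\nabla\varphi|^2$. Applying this with $y$ fixed gives
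$$h^2(P,P_j)\le\tfrac14\,\mathbb E|\nabla\log\psi_\Pi(X_j)|^2,\tag{11}$$
where the expectation is under (2).

*Step 3: The unknown sign.* The vector $X_j$ is independent of $\theta_j$. Given $X_j=x$ and $\theta_j=\theta$, write $V=\theta x+\sqrt{1-\theta^2}\,w$ with $w\sim\gamma$. Then
$$\nabla\psi_\pi(x)=\mathbb E[\theta\,\nabla G_\pi(V)],\qquad N_j=\sqrt{1-\theta^2}\,x-\theta w,\qquad\partial_\theta V=\frac{N_j}{\sqrt{1-\theta^2}}.$$
For $\theta$ uniform on $[-a,a]$, integration by parts gives $\mathbb E[\theta\varphi(\theta)]=\frac12\mathbb E[(a^2-\theta^2)\varphi'(\theta)]$. Conditioning on $\Pi=\pi$ reweights $(\theta,w)$ by $G_\pi(V)/\psi_\pi(x)$. Consequently,
$$\nabla\log\psi_\Pi(X_j)=\mathbb E\left[\frac{a^2-\theta_j^2}{2\sqrt{1-\theta_j^2}}\ \frac{\nabla^2G_\Pi(V)}{G_\Pi(V)}\,N_j\ \middle|\ X_j,Z_j,\omega,\Pi\right].\tag{12}$$
The scalar factor is at most $a^2$.

*Step 4: Independent inputs.* Condition on $V$, $Z$ and all the $\theta_l$. The protocol now acts on the independent inputs $N_l$. Differentiating the Gaussian densities that define $G_\pi$ shows that
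$$\nabla^2G_\Pi(V)/G_\Pi(V)=\Delta_j,$$
where $\Delta_j$ is as in Lemma A.2 with $\beta_l=\theta_l/\sqrt{1-\theta_l^2}$. Since $|\beta_l|\le2a$, rescaling that lemma gives $\sum_j\mathbb E|\Delta_jN_j|^2\le Ca^4mk^2$.

Combining this with (10)–(12) and Jensen's inequality yields $\mathrm{TV}(P_\Pi,Q_\Pi)^2\le C'a^8mk^2$. ■

## Appendix B: Proof of Theorem 2.2(b)

Function norms are taken with respect to $\gamma$. Let $\mathcal T_\eta$ multiply the Hermite component of degree $i$ by $\eta^i$. Nelson's hypercontractivity theorem [18] states that $\|\mathcal T_\eta f\|_q\le\|f\|_p$ when $1<p\le q$ and $\eta^2\le(p-1)/(q-1)$.

Define $(\mathcal Af)(v)=\mathbb E[f(Y_1)\mid V=v]$ under (2). This operator multiplies degree $i$ by $\mathbb EB_1^i$, which vanishes for $i=1$ and is at most $a^i$ in magnitude.

***Lemma B.1:*** Let $f$ be a possibly random probability density with respect to $\gamma$, and let $\sigma^2=\mathbb E\|f-1\|_2^2<\infty$. For $2\le q\le a^{-2}$,
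$$\log\left(1+\sqrt{\mathbb E\|\mathcal Af-1\|_q^2}\right)\le6qa^2\log(1+\sigma).$$

*Proof:* Let $f_i$ be the Hermite components of $f$. Put
$$\Psi(y)=\sum_{i\ge2}y^i\,\mathbb E\|f_i\|_2^2,\qquad x=qa^2\le1,\qquad d=\log(1+\sigma^2)\le2\log(1+\sigma).$$
Hypercontractivity gives $\mathbb E\|\mathcal Af-1\|_q^2\le\Psi(x)$. Together with Hölder's and Jensen's inequalities, it also gives, for $0<y\le1$,
$$\Psi(y)\le\mathbb E\|f\|_{1+y}^2\le\mathbb E(\|f\|_2^2)^{2y/(1+y)}\le e^{2yd}.$$
Finally, $\Psi(y)/y^2$ is nondecreasing. There are three cases.

- If $d\le1$, then $\sqrt{\Psi(x)}\le x\sigma\le2x\log(1+\sigma)$.
- If $d>1$ and $xd\le1$, then $\sqrt{\Psi(x)}\le xd\sqrt{\Psi(1/d)}\le e\,xd$.
- If $xd>1$, then $\log(1+\sqrt{\Psi(x)})\le2xd$.

Each case gives the claim. ■

*Proof of Theorem 2.2(b):* Ignore silent sensors, and let sensor $i$ send $k_i\ge1$ bits. For each message $b$ with null probability $Q_i(b)>0$, let $R_{i,b}$ be the set of inputs that produce it, and put $f_{i,b}=\mathbf 1_{R_{i,b}}/Q_i(b)$. Define
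$$K_i(v,w)=\sum_bQ_i(b)\,\mathcal Af_{i,b}(v)\,\mathcal Af_{i,b}(w),\qquad s_i(v)=\log\left(1+\sqrt{K_i(v,v)-1}\right).$$
Note that $K_i(v,v)-1=\sum_bQ_i(b)(\mathcal Af_{i,b}(v)-1)^2$.

Apply Lemma B.1 to $f_{i,b}$ with $b\sim Q_i$ and $q=2$. Here $\sigma^2\le2^{k_i}$, so Jensen's inequality gives $\mathbb Es_i(V)\le12a^2k_i$. Put $t=1200a^2k$. The set
$$\mathcal G=\Big\{v:\sum_is_i(v)\le t\Big\}$$
then has $\gamma(\mathcal G)\ge0.99$.

Fix $w\in\mathcal G$. We have $K_i(\cdot,w)=\mathcal Af$ for the density $f=\sum_b\mathcal Af_{i,b}(w)\mathbf 1_{R_{i,b}}$, and $\|f\|_2^2=K_i(w,w)$. For a nonzero $X\ge0$, concavity gives
$$\log(1+X)\le(1+X/\|X\|_q)\log(1+\|X\|_q).$$
Use this with $X=|K_i(\cdot,w)-1|$ and apply Lemma B.1. The function $F_w=\sum_i\max(\log K_i(\cdot,w),0)$ then satisfies
$$\|F_w\|_q\le12qa^2t\qquad(2\le q\le a^{-2}).$$
On $\mathcal G$, Cauchy–Schwarz also gives $F_w(v)\le\sum_i(s_i(v)+s_i(w))\le2t$. Hence $\|F_w\mathbf 1_{\mathcal G}\|_q\le24qa^2t$ for every integer $q\ge1$. If $a^4k$ is small enough, expanding the exponential gives
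$$\int_{\mathcal G}\prod_iK_i(v,w)\,d\gamma(v)\le1+\sum_{q\ge1}(24e\,a^2t)^q\le1.02.\tag{13}$$

Let $L(b_1,\dots,b_m)=\int_{\mathcal G}\prod_i\mathcal Af_{i,b_i}\,d\gamma$. This is the part of $dP_\Pi/dQ_\Pi$ that comes from $V\in\mathcal G$. We have $\mathbb E_QL\ge0.99$. Integrating (13) over $w\in\mathcal G$ gives $\mathbb E_QL^2\le1.02$. Thus $\mathbb E_Q(L-1)^2\le0.04$, and
$$\mathrm{TV}(P_\Pi,Q_\Pi)\le\tfrac12(0.2+0.01)<\tfrac18.\qquad■$$
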